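\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dsquare}{\mathop{\square}\displaylimits}
\DeclareMathOperator{\esssup}{ess\,sup}
\DeclareMathOperator{\essinf}{ess\,inf}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{A Short Proof of the Two-Agent Reduction for Distortion Risk Measures with Mixed Risk Attitudes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider agents who divide a loss into nonnegative shares on an atomless probability space, each using a continuous distortion function that is concave or convex. Ghossoub, Ren and Wang showed that the infimum of their total risk equals that of two representative agents. They also showed that, under strict concavity and convexity, optimal allocations of finite total risk are comonotonic in the risk-averse group and counter-monotonic in the risk-seeking group. We give a short, self-contained proof of both statements from one rearrangement inequality and an exchange argument for vectors. The proof needs no improvement theorem, convex order or conditional distributions. It also removes the assumption that some uniform random variable is independent of the aggregate loss.
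\end{abstract}

\section{Introduction}

Risk-averse agents benefit from shares that move together, whereas risk-seeking agents benefit from betting on who bears the loss. The reduction theorem of \citet[Theorem 1]{GRW25} describes a market containing both types. For nonnegative allocations and continuous distortion functions, and given a uniform random variable independent of the aggregate loss, each group can be replaced by one agent. The risk-averse group is represented by the minimum of its distortion functions, and the risk-seeking group by their inf-convolution. If the risk attitudes are strict, optimal shares are comonotonic in the first group and counter-monotonic in the second.

The original proof, which is the only one we know of, draws on several earlier results. The dependence statements come from two theorems on convex order: the comonotonic improvement theorem of \cite{LM94} and the counter-monotonic improvement theorem of \cite{LLWW26}. The value of the risk-seeking group comes from Theorem 3 of \cite{GRW24}, which itself rests on counter-monotonic improvement and three technical lemmas. That theorem requires a uniform random variable independent of the \emph{group's} share. To supply one, \cite{GRW25} rebuild the allocation from conditional quantiles and appeal to a law-invariance result for inf-convolutions of \cite{LWW20}. Independent randomization is also assumed in the later characterization of Pareto optima by weighted sums in \citet[Theorem 1]{GRW26}.

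Our starting point is that the improvement theorems deliver more than the reduction requires. They make every agent better off, but only the sum of the risk values has to decrease. We write each risk value as an expectation $\E[X_jD_j]$ and read $D_j$ as the price that agent $j$ puts on a unit of loss in each state. For a risk-seeking agent, this price bounds the risk of every other position from above. Hence the total risk of the risk-seeking group cannot increase when loss is moved, state by state, to a member whose price is lower. This observation gives both the lower bound on the group's value and the counter-monotonicity of its optima. For the risk-averse group, the same inequality is used in the opposite direction, with one common price. Explicit allocations give the matching upper bounds. No step calls for an independent lottery, so the conditional quantiles and the law-invariance argument are no longer needed either.

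The tools are classical. Lemma \ref{lem:price} is a form of the Hardy--Littlewood rearrangement inequality \citep{HLP52}, and the supporting prices of convex distortions are studied by \cite{CD03}. Replacing a concave objective by a supporting linear one is a familiar step in concave minimization. The allocation of layers among risk-averse agents is well known; see \cite{JST08} and \citet[Proposition 5]{ELW18}. A monotone selection like that of Lemma \ref{lem:split} is used in \citet[Lemma 2]{GRW24}, and our proof of it is the usual exchange argument for separable convex minimization. Our upper bound for risk-seeking agents adapts the dyadic construction in the proof of Theorem 4 of \cite{GRW25}; rounding the loss up instead of down spares us a continuity argument. The contribution of this paper is the short route through these tools, each of which is proved below in the form that we need.

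Section \ref{sec:form} fixes the notation. Section \ref{sec:red} states and proves the reduction theorem. Section \ref{sec:whole} gives a condensed proof of the finiteness criterion of \cite{GRW25} for two agents with bounded signed allocations, and Section \ref{sec:con} closes the paper.

\section{Problem formulation}\label{sec:form}

Fix an atomless probability space $(\Omega,\mathcal F,\p)$, and identify random variables that agree almost surely. Let $L^+$ and $L^\infty$ be the sets of nonnegative and of bounded random variables. We write $[n]=\{1,\dots,n\}$ and $S_X(t)=\p(X>t)$. Monotonicity is meant in the weak sense, and ``uniform'' means uniformly distributed on $(0,1)$.

Let $\mathcal H$ consist of the increasing functions $h:[0,1]\to[0,1]$ with $h(0)=0$ and $h(1)=1$. The \emph{distortion risk measure} of $h\in\mathcal H$ is
$$
\rho_h(X)=\int_0^\infty h(S_X(t))\dd t+\int_{-\infty}^0\big(h(S_X(t))-h(1)\big)\dd t .
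$$
We keep this formula when $h(1)<1$. On $L^+$ the second integral vanishes, and we allow the value $+\infty$. An agent is risk averse if $h$ is concave and risk seeking if $h$ is convex.

Shares belong to $\mathcal X=L^+$ in Section \ref{sec:red} and to $\mathcal X=L^\infty$ in Section \ref{sec:whole}. The set $\A_n(X)$ of \emph{allocations} of $X$ consists of the vectors in $\mathcal X^n$ with sum $X$. Similarly, a \emph{split} of $p\in[0,1]$ is a vector of nonnegative numbers with sum $p$. The two inf-convolutions are
\begin{align*}
\dsquare_{i=1}^n\rho_{h_i}(X)&=\inf\Big\{\sum_{i=1}^n\rho_{h_i}(X_i):(X_1,\dots,X_n)\in\A_n(X)\Big\},\\
\dsquare_{i=1}^n h_i(p)&=\inf\Big\{\sum_{i=1}^n h_i(x_i):(x_1,\dots,x_n)\text{ is a split of }p\Big\}.
\end{align*}
An allocation or a split is \emph{optimal} if it attains the corresponding infimum and that infimum is finite. Finiteness is automatic in \cite{GRW25}, where risk measures are real-valued. Since nonnegative shares of a bounded loss are bounded, our results also cover the convention in which $L^+$ contains only bounded variables.

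A pair $(X,Y)$ is \emph{comonotonic} if $(X(\omega)-X(\omega'))(Y(\omega)-Y(\omega'))\ge0$ for all $\omega,\omega'$ outside a null set, and \emph{counter-monotonic} if $(X,-Y)$ is comonotonic. For longer vectors these properties are required of every pair of distinct components. Note that $X,Y\in L^+$ are counter-monotonic whenever $XY=0$, because $X(\omega)>X(\omega')$ then forces $Y(\omega)=0\le Y(\omega')$.

We use two standard properties of atomless spaces. First, an event can be partitioned into finitely many events with any prescribed probabilities that add up to its own. Second, each random variable $W$ equals $F_W^{-1}(U_W)$ for some uniform $U_W$, where $F_W^{-1}$ is the quantile function \citep[Lemma A.32]{FS16}. We say that a uniform $U$ \emph{ranks} $W$ if $W$ is a decreasing function of $U$. Thus every $W$ is ranked by some uniform variable, namely $1-U_W$.

\section{Problem reduction}\label{sec:red}

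Let agents $1,\dots,m$ be risk averse and agents $m+1,\dots,n$ be risk seeking, where $1\le m<n$. Markets with only one group are covered by Propositions \ref{prop:averse} and \ref{prop:seeking}. Put
$$
g_1=\min_{i\in[m]}h_i\qquad\text{and}\qquad g_2=\dsquare_{j=m+1}^n h_j .
$$
The following is Theorem 1 of \cite{GRW25}, without the hypothesis that a uniform random variable independent of $X$ exists.

\begin{theorem}\label{th:main}
Let $\mathcal X=L^+$ and $X\in\mathcal X$. Suppose that $h_1,\dots,h_n\in\mathcal H$ are continuous, that $h_1,\dots,h_m$ are concave, and that $h_{m+1},\dots,h_n$ are convex.
\begin{itemize}
\item[(i)] If the concavity and convexity are strict, then in every optimal allocation $(X_1^*,\dots,X_n^*)$ of $X$, the vector $(X_1^*,\dots,X_m^*)$ is comonotonic and the vector $(X_{m+1}^*,\dots,X_n^*)$ is counter-monotonic.
\item[(ii)] Whether or not an optimal allocation exists,
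$$
\dsquare_{i=1}^n\rho_{h_i}(X)=\rho_{g_1}\dsquare\rho_{g_2}(X).
$$
\end{itemize}
\end{theorem}

We prove one inequality, apply it to each group, and then combine the groups.

\subsection{A rearrangement inequality}

If $h\in\mathcal H$ is continuous and either convex or concave, its right derivative $h'$ on $(0,1)$ is finite, nonnegative and monotone, and $h(p)=\int_0^p h'(u)\dd u$.

\begin{lemma}\label{lem:price}
Let $h\in\mathcal H$ be continuous, $U$ be uniform, and $W\in L^+$. Then
$$
\rho_h(W)\le\E[Wh'(U)]\ \text{ if $h$ is convex},\qquad
\rho_h(W)\ge\E[Wh'(U)]\ \text{ if $h$ is concave}.
$$
In both cases equality holds if $U$ ranks $W$. Conversely, if $h$ is strictly convex or strictly concave and the two sides are equal and finite, then $U$ ranks $W$.
\end{lemma}

\begin{proof}
Fix $t\ge0$ and let $p=S_W(t)$. If $0<p<1$, then
\begin{equation}\label{eq:layer}
\E[\id_{\{W>t\}}h'(U)]-h(p)=\E\big[(\id_{\{W>t\}}-\id_{\{U<p\}})(h'(U)-h'(p))\big].
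\end{equation}
The first factor on the right is at most $0$ on $\{U<p\}$ and at least $0$ elsewhere. The product is therefore nonnegative for convex $h$ and nonpositive for concave $h$. If $p\in\{0,1\}$, or if $U$ ranks $W$, then $\{W>t\}=\{U<p\}$ almost surely and the left side of \eqref{eq:layer} is $0$. Integrating over $t$ gives the inequalities and the case of equality.

For the converse, the left side of \eqref{eq:layer} must vanish for almost every $t$. As $h'$ is strictly monotone, $\{W>t\}=\{U<S_W(t)\}$ almost surely for these $t$. By Tonelli's theorem, $W=\int_0^\infty\id_{\{U<S_W(t)\}}\dd t$, which is a decreasing function of $U$.
\end{proof}

\subsection{Risk-averse agents}

For this group we use a single price, obtained by ranking the group's total loss.

\begin{proposition}\label{prop:averse}
Let $h_1,\dots,h_k\in\mathcal H$ be continuous and concave, let $g=\min_i h_i$, and let $Y\in\mathcal X=L^+$. Then $\dsquare_{i=1}^k\rho_{h_i}(Y)=\rho_g(Y)$. If each $h_i$ is strictly concave, then every optimal allocation of $Y$ is comonotonic.
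\end{proposition}

\begin{proof}
Let $U$ rank $Y$. Since $g\in\mathcal H$ is continuous and concave, Lemma \ref{lem:price} shows that every $(Y_1,\dots,Y_k)\in\A_k(Y)$ satisfies
\begin{equation}\label{eq:averse}
\sum_i\rho_{h_i}(Y_i)\ge\sum_i\rho_g(Y_i)\ge\sum_i\E[Y_i\,g'(U)]=\rho_g(Y).
\end{equation}
To attain this bound, partition $[0,\infty)$ into Borel sets $T_1,\dots,T_k$ with $h_i\circ S_Y=g\circ S_Y$ on $T_i$, and take $Y_i=\int_{T_i}\id_{\{Y>t\}}\dd t$. These shares add up to $Y$. As $U$ ranks each $Y_i$ and each $\id_{\{Y>t\}}$,
$$
\rho_{h_i}(Y_i)=\E[Y_i\,h_i'(U)]=\int_{T_i}h_i(S_Y(t))\dd t ,
$$
and the sum over $i$ is $\rho_g(Y)$.

It follows that any optimal allocation gives equality in \eqref{eq:averse}, term by term. If each $h_i$ is strictly concave, so is $g$. By Lemma \ref{lem:price}, all shares are then decreasing functions of $U$, and hence comonotonic.
\end{proof}

\subsection{Risk-seeking agents}

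For this group each agent has a separate price, obtained by ranking that agent's own share. The upper bound will use the following fact about real functions.

\begin{lemma}\label{lem:split}
Let $h_1,\dots,h_k\in\mathcal H$ be continuous and convex. There are increasing functions $f_1,\dots,f_k$ such that $f(p)=(f_1(p),\dots,f_k(p))$ is an optimal split of $p$ for every $p\in[0,1]$.
\end{lemma}

\begin{proof}
The optimal splits of $p$ form a nonempty compact set. Let $f(p)$ be one of least Euclidean norm. Take $q<p$, write $x=f(p)$ and $y=f(q)$, and suppose that $y_i>x_i$ for some $i$. Then $y_j<x_j$ for some $j$. Let $v=\delta(e_i-e_j)$, where $e_i,e_j$ are coordinate vectors and $0<\delta<\min\{y_i-x_i,\,x_j-y_j\}$.

Passing from $(x,y)$ to $(x+v,y-v)$ moves the two $i$th coordinates strictly closer together and preserves their sum, and likewise for the two $j$th coordinates. The new vectors are thus splits of $p$ and $q$. By convexity their combined cost has not increased, so both are optimal. But $\|x+v\|^2+\|y-v\|^2<\|x\|^2+\|y\|^2$, contrary to the choice of $x$ and $y$.
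\end{proof}

\begin{proposition}\label{prop:seeking}
Let $h_1,\dots,h_k\in\mathcal H$ be continuous and convex, let $g=\dsquare_{j=1}^k h_j$, and let $Z\in\mathcal X=L^+$. Then $\dsquare_{j=1}^k\rho_{h_j}(Z)=\rho_g(Z)$. If each $h_j$ is strictly convex, then every optimal allocation $(Z_1,\dots,Z_k)$ of $Z$ satisfies $Z_iZ_j=0$ for $i\ne j$, and so is counter-monotonic.
\end{proposition}

\begin{proof}
Given $(Z_1,\dots,Z_k)\in\A_k(Z)$, let $U_j$ rank $Z_j$ and put $D_j=h_j'(U_j)$. By Lemma \ref{lem:price}, any $(W_1,\dots,W_k)\in\A_k(Z)$ with $\sum_jW_jD_j\le\sum_jZ_jD_j$ satisfies
\begin{equation}\label{eq:transfer}
\sum_j\rho_{h_j}(W_j)\le\sum_j\E[W_jD_j]\le\sum_j\E[Z_jD_j]=\sum_j\rho_{h_j}(Z_j).
\end{equation}

\emph{Lower bound.} Give the whole loss to the cheapest agent. That is, let $J$ be the first index minimizing $D_j$, and take $W_j=Z\id_{\{J=j\}}$ in \eqref{eq:transfer}. For each $t\ge0$, the numbers $S_{W_j}(t)$ form a split of $S_Z(t)$. Hence
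$$
\sum_j\rho_{h_j}(Z_j)\ge\int_0^\infty\sum_jh_j(S_{W_j}(t))\dd t\ge\rho_g(Z).
$$

\emph{Upper bound.} Take $f$ from Lemma \ref{lem:split}, and note that $g=\sum_jh_j\circ f_j$ is increasing and $g\le h_1\le1$. Fix $\varepsilon>0$ and put $p_r=S_Z(r\varepsilon)$ for $r=0,1,\dots$. Cut each event $\{r\varepsilon<Z\le(r+1)\varepsilon\}$ into $k$ pieces, the $j$th having probability $f_j(p_r)-f_j(p_{r+1})$. Let $A_j$ be the union of the $j$th pieces, so that $(Z\id_{A_1},\dots,Z\id_{A_k})\in\A_k(Z)$. Since $0\le f_j(p_r)\le p_r\to0$, telescoping gives $\p(Z\id_{A_j}>r\varepsilon)=f_j(p_r)$. Comparing integrals of decreasing functions with their Riemann sums, we get
$$
\sum_j\rho_{h_j}(Z\id_{A_j})\le\varepsilon\sum_{r\ge0}\sum_jh_j(f_j(p_r))=\varepsilon\sum_{r\ge0}g(p_r)\le\varepsilon+\rho_g(Z).
$$
As $\varepsilon$ is arbitrary, the formula for the inf-convolution follows.

\emph{Strict convexity.} Suppose that $(Z_1,\dots,Z_k)$ is optimal and $\p(Z_iZ_j>0)>0$ for some $i\ne j$. After exchanging $i$ and $j$ if necessary, $C=\{Z_i>0,\ D_j\le D_i\}$ has positive probability. Since $U_i$ has no atoms, there is $c$ such that $A=C\cap\{U_i<c\}$ has probability $\p(C)/2$. Move $Z_i\id_A$ from agent $i$ to agent $j$, and call the result $(W_1,\dots,W_k)$. Because $D_j\le D_i$ on $A$, \eqref{eq:transfer} applies, and all its terms are finite. Now $W_i$ is zero on $A$ and positive on $C\setminus A$, where $U_i$ is larger. So $U_i$ does not rank $W_i$. By Lemma \ref{lem:price}, the first inequality in \eqref{eq:transfer} is strict, which contradicts optimality.
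\end{proof}

\subsection{The mixed market}

\begin{proof}[Proof of Theorem \ref{th:main}]
(i) In an optimal allocation, each group shares its own total optimally, since otherwise it could lower the sum without affecting the other group. Apply the second assertions of Propositions \ref{prop:averse} and \ref{prop:seeking}.

(ii) Choosing an allocation of $X$ amounts to choosing the group totals $(Y,Z)\in\A_2(X)$ and then an allocation of each. By the first assertions of the two propositions,
\begin{align*}
\dsquare_{i=1}^n\rho_{h_i}(X)
&=\inf_{(Y,Z)\in\A_2(X)}\Big\{\dsquare_{i=1}^m\rho_{h_i}(Y)+\dsquare_{j=m+1}^n\rho_{h_j}(Z)\Big\}\\
&=\inf_{(Y,Z)\in\A_2(X)}\big\{\rho_{g_1}(Y)+\rho_{g_2}(Z)\big\}
=\rho_{g_1}\dsquare\rho_{g_2}(X).\qedhere
\end{align*}
\end{proof}

Like the original statement, Theorem \ref{th:main} does not assert that an optimal allocation exists. Without an independent lottery, the infimum in Proposition \ref{prop:seeking} may indeed be unattained, so the $\varepsilon$ in its proof cannot be dropped.

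\begin{example}
Let $\Omega=(0,1)$ with Lebesgue measure, $Z(\omega)=\omega$, and $h_1(p)=h_2(p)=p^2$. The only optimal split of $p$ is $(p/2,p/2)$. By Proposition \ref{prop:seeking}, an optimal allocation would have the form $(Z\id_A,Z\id_{A^c})$ and total risk $\rho_{h_1\square h_2}(Z)$. This forces $\p(A\cap(t,1))=(1-t)/2$ for almost every $t\in(0,1)$, and then for every such $t$ by continuity. Differentiating gives $\id_A=1/2$ almost everywhere, which is impossible.
\end{example}

\section{Allocations in the whole space}\label{sec:whole}

When shares may be negative, the inf-convolution can equal $-\infty$. Theorem 2 of \cite{GRW25} determines when this happens for two agents. Its original proof is already elementary. The version below has the same ingredients, arranged so that all four conditions are read off from the value at $0$. Write $\tilde h(p)=1-h(1-p)$. For $h\in\mathcal H$, it follows from the definition that $\rho_h$ is monotone on $L^\infty$, that $\rho_h(Y+c)=\rho_h(Y)+c$, and that $\rho_h(-Y)=-\rho_{\tilde h}(Y)$.

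\begin{theorem}\label{th:finite}
For $\mathcal X=L^\infty$ and $h_1,h_2\in\mathcal H$, these conditions are equivalent:
\begin{itemize}
\item[(i)] $h_1\dsquare h_2(1)=1$, that is, $h_1\ge\tilde h_2$;
\item[(ii)] $\rho_{h_1}\dsquare\rho_{h_2}(c)=c$ for every $c\in\mathbb R$;
\item[(iii)] $\rho_{h_1}\dsquare\rho_{h_2}(X)>-\infty$ for every $X\in\mathcal X$;
\item[(iv)] $\rho_{h_1}\dsquare\rho_{h_2}(X)>-\infty$ for at least one $X\in\mathcal X$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\psi=h_1-\tilde h_2$. Then $\psi(0)=\psi(1)=0$ and $h_1\dsquare h_2(1)=1+\inf\psi$, so both forms of (i) say that $\psi\ge0$. Put
$$
\kappa=\rho_{h_1}\dsquare\rho_{h_2}(0)=\inf_{Y\in L^\infty}\int_{\mathbb R}\psi(S_Y(t))\dd t .
$$
If $\psi\ge0$, then $\kappa=0$. If $\psi(p)<0$ for some $p$, then $\kappa=-\infty$, as we see by taking $Y=a\id_A$ with $\p(A)=p$ and $a\to\infty$. Monotonicity and translation invariance of $\rho_{h_2}$ give
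$$
\kappa+\essinf X\le\rho_{h_1}\dsquare\rho_{h_2}(X)\le\kappa+\esssup X .
$$
Thus (ii)--(iv) all hold in the first case and all fail in the second.
\end{proof}

\section{Conclusion}\label{sec:con}

For nonnegative allocations and continuous concave or convex distortion functions, the two-agent reduction holds for every nonnegative loss on an atomless space. Both lower bounds, and both dependence structures in the strict case, come from Lemma \ref{lem:price}. A common price orders the shares of the risk-averse agents, and the lowest individual price decides which risk-seeking agent bears the loss. The transfer in \eqref{eq:transfer} controls only the sum of the risk values, so it does not recover the agent-by-agent conclusions of the improvement theorems. The sum, however, is all that the reduction requires.

\end{document}
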